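# Explosion in a Counting Process Model for Twitter Ecosystems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Mankad and Michailidis (2014) model retweets and mentions by counting processes in which an account's hazard rate is a product of positive or negative powers of the activity of the accounts it follows. Their likelihood and their simulation algorithm require a topic to produce finitely many actions in finite time. We ask which networks and parameters have this property, and prove that no algorithm can tell. With a constant baseline and original posts made at time zero, deciding explosion is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem. This holds when all exponents are $\pm1$ and the network is the input, and also on one fixed network with integer exponents as the input. The hard instances explode with probability zero or one, whatever the initial state. We also give an explicit index that determines, for almost every parameter value, whether a network and all its induced subnetworks are free of explosion. For symmetric interactions, it settles the question for the network itself.

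## 1 Introduction

Activity on social media feeds on itself, since each retweet can provoke further responses. Counting process models capture this by letting hazard rates depend on past activity. The same feedback may cause *explosion*, that is, infinitely many actions in a finite time.

The model of Xia, Mankad and Michailidis (2014), henceforth XMM, has a particularly simple form. Each account carries one count, which only increases. Its hazard rate is a single monomial in the counts of the accounts it follows, and nobody follows themselves. Exponents may have either sign, so an account may encourage or discourage its followers. XMM fit the model by partial likelihood, and their Algorithm 2 simulates it by drawing actions until a time horizon is reached. On an exploding topic the likelihood has infinitely many factors and the algorithm never stops.

A basic problem is therefore to identify the parameter values that can be used. Explicit explosion criteria exist for one-dimensional chains with polynomial rates and bounded jumps (Xu, Hansen and Wiuf 2020). Non-explosion results are available for complex balanced reaction networks (Anderson et al. 2018) and for loglinear Hawkes processes (Bielecki et al. 2025). For general chains one looks for a Lyapunov function (Menshikov and Petritis 2014). Since the log-hazards of XMM are linear in the log-counts, one might expect a matrix condition to settle the problem.

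In this paper, we show that no computable condition does. From any computer program we build a followers network that explodes almost surely if the program prints finitely many distinct numbers, and almost surely does not explode otherwise. The network searches for solutions of a Diophantine system, and the solutions it finds restrain a conversation that would otherwise explode. A matrix condition does answer a neighbouring question, for almost every parameter value: whether the model is free of explosion on every subset of the accounts.

Section 2 introduces the model and a stability index. Section 3 states the undecidability results, and Section 4 gives the properties of the index. The network is built in Section 5, and Section 6 discusses related work. The longer proofs are in the Appendix.

## 2 The model and the explosion problem

Consider $n$ accounts and one topic. Let $L_{ij}=1$ if $j$ follows $i$ and $L_{ij}=0$ otherwise, with $L_{jj}=0$. The parameter is $\Omega=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)\in\mathbb R^{2n}$. Let $X_j(t)$ be one plus the number of actions of account $j$ by time $t$.

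As in the listing of XMM's Algorithm 2, we take original posts to be made at time zero, so they fix an initial state $x\in\{1,2,\dots\}^n$. Afterwards $X_j$ increases by one at rate

$$\lambda_j(t)=\lambda_0(t)\prod_{i\ne j}X_i(t)^{L_{ij}(\alpha_i+\beta_j)}.\tag{1}$$

A locally integrable baseline only changes the time scale, so we set $\lambda_0\equiv1$. The normalization $\alpha_1=0$ of XMM can always be restored by subtracting a constant from every $\alpha_i$ and adding it to every $\beta_j$.

Let $T_m$ be the time of the $m$-th action and $T=\lim_m T_m$. The model is *explosive* if $P(T<\infty)>0$.

In that case $P(T\le t)>0$ for every $t>0$. Indeed, $T-T_m\to0$ on $\{T<\infty\}$, so from some reachable state explosion within time $t/2$ has positive probability. That state is reached by time $t/2$ with positive probability. A short observation window therefore gives no protection as the number of independent topics grows, which is the asymptotic regime of XMM.

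### 2.1 The Stability Index

Define the matrix $B$ by $B_{ji}=\delta_{ij}-L_{ij}(\alpha_i+\beta_j)$, and let

$$\kappa=\min\{c:\ \text{some probability vector }u\text{ has }(Bu)_j=c\text{ whenever }u_j>0\}.\tag{2}$$

The admissible pairs $(u,c)$ form a finite union of compact polytopes, indexed by the possible supports. Each unit vector is admissible with $c=1$. Hence the minimum exists and can be found by finitely many linear programs.

The *sub-ecosystem* on a nonempty set $S$ of accounts is model (1) with all other accounts removed. Its matrix is $B_{SS}$.

## 3 Computation and Undecidability

Let $W_\nu$ be the set of positive integers printed by the $\nu$-th program in a standard enumeration, $\nu\ge1$. A property is $\Sigma^0_2$ if it has the form "there is $k$ such that for all $m$ a decidable relation holds". Finiteness of $W_\nu$ is $\Sigma^0_2$-complete, meaning that it is $\Sigma^0_2$ and that every $\Sigma^0_2$ property reduces to it computably (Soare 1987, Chapter IV). In particular, neither it nor its negation is computably enumerable.

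**Theorem 1.** *There is an algorithm that assigns to each $\nu$ a network $L$ and a parameter $\Omega$ with $\beta=0$ such that, from every initial state,*

$$P(T<\infty)=\begin{cases}1,&W_\nu\text{ finite},\\0,&W_\nu\text{ infinite}.\end{cases}$$

*Either one of the following can be required in addition.*

*(a) Every $\alpha_i$ equals $1$ or $-1$.*

*(b) The network does not depend on $\nu$. Two fixed accounts have $\alpha_i=\nu$ and $\alpha_i=-\nu$, and all others have fixed values $\pm1$.*

The proof is given in the Appendix. The theorem determines the exact complexity of the problem.

**Proposition 1.** *Take the input to be a network, a rational $\Omega$ and an initial state.*

*(i) Explosivity is $\Sigma^0_2$-complete. It remains so when $\alpha_i=\pm1$ and $\beta=0$, and also on the fixed network of Theorem 1(b).*

*(ii) Suppose that an integer horizon $t_0$ is also given. No algorithm answers "yes" whenever $P(T\le t_0)\ge0.99$ and "no" whenever $P(T<\infty)=0$.*

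*Proof.* Hardness in (i) is Theorem 1. The model is explosive exactly when there is $k$ with $P(T_m\le k)\ge1/k$ for all $m$. These probabilities concern finite chains with computable rates, so they can be computed to any accuracy. Each inequality is thus a universally quantified decidable statement, and explosivity is $\Sigma^0_2$.

For (ii), run such an algorithm on the network of Theorem 1 for $t_0=1,2,\dots$ in parallel. Some run answers "yes" exactly when $W_\nu$ is finite. This would make finiteness computably enumerable. ∎

Consequently, no sound system of mechanically checkable certificates, such as explicit Lyapunov functions with proofs, covers all non-explosive models. The same is true for explosive models. As a concrete instance, there is a network with exponents $\pm1$ on which XMM's Algorithm 2 stops almost surely if and only if there are infinitely many twin primes.

## 4 Properties of the index $\kappa$

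The accounts in a study are chosen by the analyst, so it is natural to ask for non-explosion on every subset. This stronger requirement is easier to characterize.

**Theorem 2.** *The following hold for every network and all initial states.*

*(a) If $\kappa>0$, no sub-ecosystem is explosive, and each sub-ecosystem $S$ satisfies*

$$\limsup_{t\to\infty}\frac{\sum_{j\in S}\log X_j(t)}{\log t}\le\frac1\kappa\quad\text{almost surely}.$$

*For at least one $S$ the ratio converges to $1/\kappa$ almost surely.*

*(b) If $\kappa<0$, some sub-ecosystem explodes almost surely.*

*(c) The set $\{\Omega:\kappa=0\}$ has Lebesgue measure zero.*

When $B$ is symmetric, for example when following is mutual and $\alpha=\beta$, the index settles the original question.

**Proposition 2.** *If $B$ is symmetric, the model is explosive if and only if $\kappa<0$, whatever the initial state.*

## 5 Building the followers network

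By the Davis–Putnam–Robinson–Matiyasevich theorem, every computably enumerable relation is Diophantine (Matiyasevich 1993). Hence there is an integer polynomial $D$ such that, for positive integers $\nu$ and $p$, the equation $D(\nu,p,\cdot)=0$ has an integer solution exactly when $W_\nu$ has an element at least $p$.

Replace $\nu$ by a new unknown $\xi_1$ and add the equation $\xi_1=\nu$. Remove powers by introducing duplicates of the variables, tied to the originals by linear equations. This gives finitely many integer polynomials $E_r(p,\xi)$, with $\xi\in\mathbb Z^d$, each of degree at most one in every variable, such that

$$E_r(p,\xi)=0\text{ for all }r\text{ is solvable}\iff W_\nu\cap[p,\infty)\ne\emptyset.\tag{3}$$

Here $E_1=\xi_1-\nu$, and nothing else depends on $\nu$.

We set $\beta=0$ and denote an account and its count by the same letter. An account is *positive* if its $\alpha$ is $1$ and *negative* if its $\alpha$ is $-1$.

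Let $c$ be a product of distinct positive accounts. A *module with speed $c$* consists of two new positive accounts $a,\bar a$ that follow each other, and possibly some *copies*, with any values of $\alpha$, that follow $a$. Every member of the module also follows all factors of $c$.

**Step 1: Control accounts.** A positive account $p$ follows nobody. There is also a positive account $y$ and a negative account $v$, which follow each other. Every account introduced below follows both $y$ and $v$.

**Step 2: Clocks.** Take modules $(a_i,\bar a_i)$ for $1\le i\le d+2$. The first has speed $1$, and module $i+1$ has speed $a_i\bar a_i$. Write $g=a_{d+2}$ and $\bar g=\bar a_{d+2}$.

**Step 3: Unknowns.** For $1\le i\le d$, two positive accounts $b_i^+,b_i^-$ follow $a_i$. Set $\xi_i=b_i^+-b_i^-$.

**Step 4: Tests.** Expand $E_r=\sum_\mu\epsilon_{r\mu}\mu$, where each $\mu$ is a possibly empty product of distinct accounts among $p$ and the $b_i^\pm$. For each $\mu$ take a module with speed $\mu g\bar g$. For each $r$ take two negative accounts $f_r^+,f_r^-$. In module $\mu$, the account $f_r^\pm$ follows a set of copies reserved for it, whose values of $\alpha$ sum to $\pm\epsilon_{r\mu}$.

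For Theorem 1(a), each such set consists of $|\epsilon_{r\mu}|$ copies with values $\pm1$. For Theorem 1(b) we do the same, except that the constant term of $E_1$ is carried by one copy with $\alpha=-\nu$ and one with $\alpha=\nu$.

**Step 5: Feedback.** Take a module $(q,\bar q)$ with speed $g$. Let $v$ follow $q$ and all the $f_r^\pm$. Let $y$ follow $a_1$ and $\bar a_1$.

The accounts $y,a_1,\bar a_1$ form a triangle of mutual followers, so $\kappa\le-1/3$. This triangle accelerates the network, and only $v$ can hold it back. As long as the equations fail, the test accounts grow quickly and suppress $v$. Time spent at a solution lets $q$ overtake them, which releases $v$. Meanwhile $p$ measures real time and demands ever larger elements of $W_\nu$.

## 6 Discussion

The closest result we know is due to Baeumer and Kresin (2026), who reduce the halting problem to stationarity of signed ReLU Hawkes processes. Their question concerns long-run behaviour, whereas ours concerns whether the process exists on a finite interval. Stability is also undecidable for constrained random walks (Gamarnik 2002), and for the Skorokhod problem when the dimension and starting point are inputs (Gamarnik and Katz 2010). Graça, Buescu and Campagnolo (2008) prove that blow-up is undecidable for polynomial differential equations. Soloveichik et al. (2008) simulate Turing machines, with a small error probability, by stochastic reaction networks.

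Model (1) has no decrements and no boundary at which a counter can be tested for zero. Moreover, every finite sequence of actions has positive probability, so a computation may be corrupted arbitrarily at its start. Theorem 1 nevertheless holds with no error probability, from every initial state and in a fixed dimension, and it yields the exact level of the problem in the arithmetical hierarchy.

Several ingredients have precedents. Hack (1976) uses Hilbert's tenth problem for vector addition systems. Obtaining recurrence by running coordinates at very different speeds is in the spirit of Benjamini, Pemantle and Peres (1996). The condition $\kappa>0$ parallels the completely-S condition for the Skorokhod problem (Bernard and El Kharroubi 1991). The minimal support argument in Section A.3 is standard for semimonotone matrices (Cottle, Pang and Stone 1992).

Our hard instances use exactly tuned exponents. We do not know whether explosion of a given non-symmetric network has a computable criterion valid for almost every $\Omega$. We make no claim about the parameters that XMM fitted to the Senate data.

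## APPENDIX: Proofs

### A.1 Preliminaries

We write $U\lesssim V$ if $U\le CV$ for an almost surely finite random constant $C$ that does not depend on time. We write $U\asymp V$ if also $V\lesssim U$.

Up to its explosion time, a chain with birth rates $\lambda_j$ can be constructed from independent unit Poisson processes $\Pi_j$ as the unique solution of

$$X_j(t)=x_j+\Pi_j(\Lambda_j(t)),\qquad\Lambda_j(t)=\int_0^t\lambda_j$$

(Ethier and Kurtz 1986, Section 6.4). Since $\Pi_j(s)/s\to1$,

$$X_j\asymp1+\Lambda_j.\tag{4}$$

A Yule process $Y$, which jumps from $k\ge1$ to $k+1$ at rate $k$, satisfies $Y(s)\asymp e^s$. This holds because $e^{-s}Y(s)$ has a positive finite limit almost surely (Athreya and Ney 1972, Chapter III).

### A.2 Proof of Theorem 1

**A change of time.** Multiply all rates of the network in Section 5 by $v/y$, and call the new time variable $\tau$. This does not alter the law of the sequence of actions. We apply the construction of Section A.1 to the new chain. With $F=\prod_r f_r^+f_r^-$, its rates are as follows.

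| Account | Rate in time $\tau$ |
|---|---|
| $a$, in a module with speed $c$ | $c\bar a$ |
| $\bar a$ and the copies in that module | $ca$ |
| $b_i^\pm$ | $a_i$ |
| $f_r^\pm$ | product of its copies, each raised to its $\alpha$ |
| $y$ | $a_1\bar a_1/y$ |
| $v$ | $vq/F$ |
| $p$ | $v/y$ |

Let $K=\int_0^\tau g\bar g$ and $I_r=\int_0^\tau E_r(p,\xi)\,dK$.

**Lemma 1.** *Almost surely the new chain does not explode, and each member of a module with speed $c$ is $\asymp\exp\int_0^\tau c$. Moreover,*

$$y\asymp e^\tau,\qquad v\asymp\exp\int_0^\tau\frac qF,\qquad f_r^\pm\asymp1+\int_0^\tau e^{\pm I_r}.\tag{5}$$

*Proof.* We first prove the estimates up to the explosion time of the new chain.

In the variable $s=\int_0^\tau c$, a module solves its own Poisson equations with speed $1$. This is a pathwise identity, so it suffices to treat speed $1$. Then $a+\bar a$ is a Yule process, and $a+\bar a\asymp e^s$. For $s\ge1$, one of the two counts is $\gtrsim e^s$ throughout $[s-1,s]$. By (4), the other is $\gtrsim e^s$ at time $s$. Thus $a\asymp\bar a\asymp e^s$, and (4) gives the same estimate for the copies.

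Likewise, $v$ is a Yule process evaluated at $\int_0^\tau q/F$. For $y$, (4) gives $(1+\Lambda_y)\dot\Lambda_y\asymp e^{2\tau}$, so $y\asymp e^\tau$. By the module estimate the rate of $f_r^\pm$ is $\asymp e^{\pm I_r}$, and (4) completes the proof of (5).

On a bounded time interval, these estimates and (4) bound in turn the clocks, the $b_i^\pm$, the pair $(q,\bar q)$, $y$, $v$ (as $F\ge1$), $p$, the test modules and the $f_r^\pm$. Hence there is no explosion. ∎

Undoing the time change realizes the original chain, with

$$T=\int_0^\infty\frac vy\,d\tau.\tag{6}$$

Since $p=p(0)+\Pi_p(\int_0^\tau v/y)$, almost surely

$$T<\infty\iff p\text{ is bounded}.\tag{7}$$

**The clocks.** Put $h_1=\tau$. For $1\le i\le d+2$ put

$$h_{i+1}=\int_0^\tau a_i\bar a_i,\qquad G_i=\int_0^\tau a_i.$$

Then $a_i\asymp\bar a_i\asymp e^{h_i}$. Also $\dot h_i\ge1$, so $h_i\ge\tau$.

**Lemma 2.** *Almost surely, for $\tau\ge1$ and $i\le d+2$,*

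$$e^{h_i}h_i^{-2}\lesssim G_i\lesssim e^{h_i},\qquad e^{2h_i}h_i^{-2}\lesssim h_{i+1}\lesssim e^{2h_i}.\tag{8}$$

*Further, if $i\le d$, $s_k\to\infty$ and $G_i(s_k')-G_i(s_k)\ge1$, then $G_{i+1}(s_k')/G_{i+1}(s_k)\to\infty$.*

*Proof.* Suppose that $1\le\dot h_i\lesssim(1+h_i)^2$, as is true for $i=1$. Using $h_i$ as the variable of integration in $\int e^{h_i}d\tau$ and $\int e^{2h_i}d\tau$ gives (8). In particular $e^{h_i}\lesssim1+h_{i+1}$. Hence $\dot h_{i+1}\asymp e^{2h_i}\lesssim(1+h_{i+1})^2$, and (8) follows for all $i$ by induction.

For the second claim, drop the index $k$ and set $\delta=h_{i+1}(s')-h_{i+1}(s)$. Then

$$\delta=\int_s^{s'}\bar a_i\,dG_i\ge\bar a_i(s)\gtrsim h_{i+1}(s)^{1/2}\to\infty.$$

By (8), the ratio in question is $\gtrsim e^\delta/(h_{i+1}(s)+\delta)^2\gtrsim e^\delta/\delta^4$, which tends to infinity. ∎

Write $h=h_{d+2}$ and $H=G_{d+2}$, and note that $K=h_{d+3}$. For $\tau\ge1$, (4) and the two lemmas give

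$$e^hh^{-2}\lesssim H\lesssim e^h,\qquad e^{2h}h^{-2}\lesssim K\lesssim e^{2h},\qquad q\asymp e^H,\qquad b_i^\pm\lesssim h.\tag{9}$$

The last bound uses $b_i^\pm\lesssim e^{h_i}\lesssim h_{i+1}\lesssim h$.

**The search visits every integer point.**

**Lemma 3.** *Almost surely, for every $\xi^*\in\mathbb Z^d$ there are intervals $[s_k,s_k']$ on which $\xi\equiv\xi^*$, with $s_k\to\infty$ and $h(s_k')/h(s_k)\to\infty$.*

*Proof.* By countability we may fix $\xi^*$. In time $\tau$, the clocks depend only on their own Poisson processes, and we condition on these. Then $\xi_i(\tau)=Z_i(G_i(\tau))$, where the $Z_i$ are independent continuous-time simple symmetric random walks.

We first record a property of one walk. Let $\theta_k\to\infty$ and $\theta_k'/\theta_k\to\infty$ be deterministic. Brownian motion changes sign in $[1,R]$ with probability tending to one as $R\to\infty$. By Donsker's theorem, and because its steps are $\pm1$, the walk $Z_i$ therefore hits $\xi_i^*$ during $[\theta_k,\theta_k'/2]$ with probability tending to one.

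By recurrence and the strong Markov property, the further time needed to complete a stay of length one at $\xi_i^*$ is finite, and its law does not depend on $k$. So $[\theta_k,\theta_k']$ contains such a stay with probability tending to one. By Fatou's lemma, this happens for infinitely many $k$ almost surely.

We now construct, by induction on $i=0,\dots,d$, intervals $[s_k,s_k']$ with $s_k\to\infty$ and three properties:

- They are determined by the clocks and $Z_1,\dots,Z_i$.
- The first $i$ coordinates of $\xi$ agree with $\xi^*$ on them.
- $G_{i+1}(s_k')/G_{i+1}(s_k)\to\infty$.

For $i=0$ take $[k,2k]$. Given the intervals for $i-1$, condition also on $Z_1,\dots,Z_{i-1}$. Apply the property above to $Z_i$, with $\theta_k=G_i(s_k)$ and $\theta_k'=G_i(s_k')$. Keep the infinitely many successful intervals, and shrink each to the first stay of $G_i$-length one. Lemma 2 supplies the third property.

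Finally, $h=\int\bar a_{d+1}\,dG_{d+1}$ and $\bar a_{d+1}$ is nondecreasing, so $h/G_{d+1}$ is nondecreasing. The intervals for $i=d$ therefore satisfy $h(s_k')/h(s_k)\to\infty$. ∎

The rest of the proof is deterministic, on the probability-one event where the preceding statements hold.

**The case of infinite $W_\nu$.** Suppose that $T<\infty$. By (7), $p$ is eventually equal to some $p^*$. By (3), the system with $p=p^*$ has a solution $\xi^*$. Let $[s,s']$ run through the intervals of Lemma 3 for $\xi^*$, taken late enough that $p=p^*$ on them.

Each $I_r$ is constant on $[s,s']$. Since $p$ is bounded and $E_r$ has degree at most $d$ in $\xi$, (9) gives

$$\sup_{[0,s']}|I_r|\lesssim h(s)^dK(s)\lesssim e^{3h(s)}.$$

By (5), $\log F(s')\lesssim e^{3h(s)}+\log s'$. Now $h(s)=o(h(s'))$ and $s'\le h(s')$, while $H(s')\gtrsim e^{h(s')}h(s')^{-2}$. Hence $\log F(s')$, $\log g(s')$ and $s'$ are all $o(H(s'))$.

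The processes $F$ and $g$ are nondecreasing, and $dH=g\,d\tau$. Therefore

$$\int_0^{s'}\frac qF\,d\tau\gtrsim\frac{e^{H(s')}-1}{g(s')F(s')}=e^{(1-o(1))H(s')}.$$

The integral eventually exceeds $2s'$, so $v(s')\gtrsim e^{2s'}$ by (5). Then (6) gives

$$T\ge v(s')\int_{s'}^\infty\frac{d\tau}y\gtrsim e^{s'}\to\infty,$$

a contradiction. Thus $T=\infty$ almost surely.

**The case of finite $W_\nu$.** Suppose that $T=\infty$. By (7), $p\to\infty$. By (3), there is $\tau_0$ such that at every later time some $E_r(p,\xi)$ is nonzero.

Take $\tau$ large and write $h=h(\tau)$. By (9), the accounts $b_i^\pm$ jump $O(h)$ times in $[\tau_0,\tau]$. Between these jumps, each $E_r$ is an affine function of the nondecreasing count $p$, so its sign in $\{-,0,+\}$ changes at most twice. Hence $[\tau_0,\tau]$ splits into $O(h)$ intervals on which all signs are constant.

On one of these intervals, say $J$, the increment $\ell$ of $K$ satisfies

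$$\ell\gtrsim\frac{K(\tau)-K(\tau_0)}h\gtrsim e^{2h}h^{-3}.$$

The $E_r$ take integer values, so one of them is at least $1$ throughout $J$ or at most $-1$ throughout $J$. As a function of $K$, the corresponding $I_r$ is monotone on $J$ with slope at least one in absolute value. Thus $|I_r|\ge\ell/4$ on a subset of $J$ of $dK$-measure at least $\ell/2$.

Since $\dot K\lesssim e^{2h}$ on $[0,\tau]$, this subset has length $\gtrsim h^{-3}$. By (5),

$$F(\tau)\ge\max\{f_r^+(\tau),f_r^-(\tau)\}\gtrsim h^{-3}e^{\ell/4}.$$

On the other hand, $\log q(\tau)\lesssim e^h=o(\ell)$ by (9). So $q(\tau)/F(\tau)\le e^{-h}\le e^{-\tau}$ for all large $\tau$. By (5), $v$ is bounded, and (6) gives $T\lesssim\int_0^\infty e^{-\tau}d\tau<\infty$. This is a contradiction, so $T<\infty$ almost surely.

The argument applies to every initial state and to both versions of Step 4. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

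We return to the original time $t$. In a given sub-ecosystem $S$, put

$$z_j=\log(1+\Lambda_j),\qquad\sigma=\sum_{j\in S}z_j,\qquad w=B_{SS}z,\qquad w_*=\min_jw_j.$$

By (4), $z_j-\log X_j$ is bounded. In particular, $\sigma$ increases continuously to infinity as $t\uparrow T$. Also $\dot z_j=\lambda_j/(1+\Lambda_j)$, so

$$\dot z_j\asymp e^{-w_j},\qquad\dot\sigma\asymp e^{-w_*},\qquad\frac{dz_j}{d\sigma}\lesssim e^{-(w_j-w_*)}.\tag{10}$$

**Upper bound.** We claim that $\liminf_{\sigma\to\infty}w_*/\sigma\ge\kappa$. Regard $z$ as a function of $\sigma$, and take $R_k\to\infty$ along which the lower limit is attained. The functions $s\mapsto z(R_ks)/R_k$ on $[0,1]$ have nondecreasing, 1-Lipschitz coordinates. A subsequence converges uniformly to some $\zeta$ with $\sum_j\zeta_j(s)=s$. Let $\phi=\min_j(B_{SS}\zeta)_j$.

If $(B_{SS}\zeta)_j>\phi$ at a point, the last estimate in (10) shows that $\zeta_j$ is constant near that point. At almost every $s\in(0,1)$, both $\zeta$ and $\phi$ are differentiable, and $u=\zeta'(s)$ is a probability vector. If $u_j>0$, the nonnegative function $(B_{SS}\zeta)_j-\phi$ vanishes at $s$, and hence so does its derivative. Thus $(B_{SS}u)_j=\phi'(s)$ whenever $u_j>0$.

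Extending $u$ by zeros, we see from (2) that $\phi'(s)\ge\kappa$. Since $\phi$ is Lipschitz and $\phi(0)=0$, we get $\phi(1)\ge\kappa$, which is the claim.

If $0<c<\kappa$, the claim and (10) give $\dot\sigma\lesssim e^{-c\sigma}$, so $e^{c\sigma}\lesssim1+t$. Hence $T=\infty$. Letting $c\uparrow\kappa$ gives the bound in (a).

**Lower bound.** Let $c>\kappa$ and $C=B-c\mathbf 1\mathbf 1^\top$. Choose a minimal nonempty set $S$ for which some $u\ge0$ satisfies $C_{SS}u<0$ in every coordinate. Such sets exist, since the support of a minimizer in (2) is one. By minimality, every such $u$ is strictly positive on $S$.

No probability vector $u'$ on $S$ has $C_{SS}u'\ge0$. Otherwise, subtracting from $u$ the largest multiple of $u'$ that keeps it nonnegative would give a vector of the same kind with a zero coordinate. By the minimax theorem for matrix games, there is therefore a probability vector $\pi$ with $\pi^\top C_{SS}<0$.

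In the sub-ecosystem $S$ we obtain $w_*\le\pi^\top B_{SS}z\le c\sigma$, and so $\dot\sigma\gtrsim e^{-c\sigma}$. If $\kappa<0$, take $c<0$. Then $T\lesssim\int_0^\infty e^{c\sigma}d\sigma<\infty$, which proves (b). If $\kappa>0$, we get $e^{c\sigma}\gtrsim t$. As there are finitely many subsets, one $S$ serves for a sequence $c\downarrow\kappa$, and this completes (a).

Finally, $\kappa=0$ forces a principal minor of $B$ to vanish. Each such minor is a polynomial in $\Omega$ that equals $1$ at $\Omega=0$, so its zero set is null. This proves (c). ∎

### A.4 Proof of Proposition 2

Every admissible pair in (2) has $c=u^\top Bu$. For symmetric $B$, a minimizer of $u^\top Bu$ over probability vectors is admissible by the Lagrange conditions. Thus $\kappa=\min_u u^\top Bu$. We use the notation of Section A.3 for the full network and let $Q=z^\top Bz$.

If $\kappa\ge0$, then $Q\ge0$. By (10),

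$$\frac d{dt}(Q+\sigma)=\sum_j(2w_j+1)\dot z_j\lesssim\sum_j(2w_j+1)_+e^{-w_j}\lesssim1.$$

So $\sigma\lesssim t$ and $T=\infty$.

Now let $\kappa<0$, with minimizer $u$. The state $x_j^R=x_j+\lfloor e^{Ru_j}\rfloor$ is reached with positive probability, so it suffices to show explosivity from $x^R$ for some $R$. Start there, and redefine $z_j=\log(x_j^R+\Lambda_j)$.

Choose a constant $C_0$ such that, with positive probability, $(1+\Pi_j(s))/(1+s)\in[C_0^{-1},C_0]$ for all $j$ and $s$. On this event $X_j/(x_j^R+\Lambda_j)$ lies in the same interval. Hence (10) holds with deterministic constants that do not depend on $R$.

Since $w_*\le Q/\sigma$, it follows that for such a constant $C_1$,

$$\frac{dQ}{d\sigma}=2\sum_jw_j\frac{dz_j}{d\sigma}\le2w_*+C_1\le\frac{2Q}\sigma+C_1.$$

Therefore $d(Q/\sigma^2)/d\sigma\le C_1/\sigma^2$. As $R\to\infty$, the initial value of $Q/\sigma^2$ tends to $\kappa$ and that of $\sigma$ tends to infinity. For large $R$ we thus have $Q/\sigma^2\le\kappa/2$ at all times before $T$. Then $w_*\le\kappa\sigma/2$, so $\dot\sigma\gtrsim e^{|\kappa|\sigma/2}$ and $T<\infty$ on this event. ∎
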